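# Localizing the magic and entanglement of every pure state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring most qubits of a many-body state leaves an ensemble of states on the remaining few. Du, Liu, Huber, Liu and Ma showed that for generic states this ensemble retains magic and entanglement, and used it for certification. We ask whether any pure state can hide these resources from all such ensembles, and prove that none can. If an $n$-qubit state has infidelity $D$ to its nearest stabilizer state, two rounds of single-qubit Pauli measurements leave one qubit with average stabilizer infidelity $\Omega(D/n^4)$. A single round can leave exponentially little, even when half of the qubits are kept. It follows that the magic of every pure state can be certified, and distilled, from polynomially many copies in $n/D$. For entanglement we prove a sharp inequality: the tangle across any cut is at most the sum of the localizable tangles of the qubit pairs that cross it.

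## I. Introduction

Magic and entanglement are global properties of a quantum state, and small subsystems often show no trace of them. Measurements can expose them. After all but a few qubits have been measured, the remaining qubits are in a pure state that depends on the outcomes, and this state may carry the resource.

Du *et al.* [1] call the average resource in this projected ensemble *localizable quantumness*. They show that it is the gap of a witness that needs only local measurements, and that it is constant for Haar-random states and several physical families. As with non-adaptive fidelity certification [1–3], the guarantees concern typical states. They do not bound the localized resource in terms of the resource originally present.

Less is known about arbitrary states. Reichardt [4] proved that every pure non-stabilizer state can be reduced to a non-stabilizer qubit. His reduction uses entangling Clifford gates and postselection, and its output can be exponentially close to a stabilizer state. The quantitative concentration protocol of Ref. [5] starts from single-qubit inputs.

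For entanglement, the Popescu–Rohrlich lemma [6, 7] gives local projections that leave an entangled pair, but no bound on the yield. Localizable entanglement is bounded below by two-point correlations [8], which can vanish in highly entangled states. The dual monogamy inequality [9] is quantitative, but allows collective measurements on the other qubits. Analogous bounds for local measurements have been obtained for special families and numerically [10].

Finally, Gupta, He and O'Donnell [11] certify the fidelity of every pure state with adaptive single-qubit measurements. They do not bound the resources in the projected states, and their measurement bases themselves require magic. This leaves the following question:

> *Can a pure state be far from every free state, while all of its locally generated few-qubit ensembles are almost free?*

We show that it cannot, up to polynomial factors in the number of qubits. Magic can always be localized on one qubit by Pauli measurements with one step of feed-forward. Entanglement can always be localized on two qubits by adaptive single-qubit measurements. To our knowledge, these are the first inverse-polynomial localization bounds that hold for all pure states.

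Section II summarizes the results, and Sec. III gives the definitions and the protocol. Sections IV and V treat magic and entanglement. Section VI shows which restrictions make localization fail, and Sec. VII lists open problems. Complete proofs are in the appendices.

## II. Overview of methods and results

**Table I.** Worst-case guarantees. Here $D$ is the stabilizer infidelity, and $\tau$ is the tangle across a cut with $n_L$ and $n_R$ qubits on its two sides.

| Resource | Local measurements | Qubits kept | Localized amount |
|---|---|---|---|
| Magic | Pauli, two rounds | 1 | $\Omega(D/n^4)$ (Theorem 1) |
| Entanglement | Adaptive | 2 | At least $\tau/(n_Ln_R)$, sharp (Theorem 2) |
| Either | Non-adaptive | Up to $n/2$ | Can be $e^{-\Omega(n)}$ (Theorem 3) |

*Magic localization.* Our main result is a local-to-global theorem for stabilizer states.

**Result 1 (informal).** If every two-round Pauli measurement leaves a qubit that is nearly a stabilizer state on average, then the whole state is nearly a stabilizer state.

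The natural approach is to measure one qubit and use induction. This loses a constant factor per qubit, because errors in the two branches can mask the magic in their superposition. We therefore follow a *flat component*: a stabilizer vector that matches most amplitudes of the state in every Pauli basis where that vector is uniformly spread. It may carry very little of the norm. Its accuracy is bounded directly by the localizable magic, so errors do not multiply during the induction.

*Entanglement localization.* Here the optimal loss can be determined exactly.

**Result 2 (informal).** The entanglement across a cut is at most the total entanglement that can be localized on pairs across that cut.

As one side is measured, the state of the other side is a martingale that ends in a pure state. We convert each increment into entanglement with a single qubit.

Both proofs borrow the layout of the test in Ref. [11]: measure a prefix of the qubits, then measure later qubits in a basis that is unbiased for two branches at once. With Pauli measurements such a basis need not exist. It does exist for two flat components.

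## III. Mathematical framework and protocol

### A. Localizable quantumness with feed-forward

Split the qubits into a small set $A$ and its complement $B$. Adaptive single-qubit measurements on $B$ define an orthonormal basis $\mathcal B$ of product vectors. An outcome $x\in\mathcal B$ has probability $p_x$ and leaves a state $\psi_x$ on $A$. Following Ref. [1], set

$$
\mathrm{LQ}_{\mathcal B}(\psi)=\sum_{x\in\mathcal B}p_x\,[1-\mathrm{Fid}(\psi_x)],
$$

where $\mathrm{Fid}$ is the largest fidelity with a free state on $A$.

For magic it is convenient to use unnormalized vectors. A *stabilizer vector* is a complex multiple, possibly zero, of a stabilizer state. On zero qubits, every scalar is one. Define

$$
D(\varphi)=\min\{\|\varphi-s\|^2:\ s\text{ a stabilizer vector}\}.
$$

For a unit vector this is one minus the stabilizer fidelity. The localizable magic in $\mathcal B$ equals $\sum_xD(\langle x|\psi\rangle)$, where $\langle x|\psi\rangle$ is the unnormalized vector left on $A$.

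A *Pauli basis* is a tensor product of eigenbases of $X$, $Y$ or $Z$. The best non-adaptive value on qubit $j$, and its sum over qubits, are

$$
\lambda_j(\varphi)=\max_b\sum_{x\in b}D(\langle x|\varphi\rangle),\qquad \Lambda(\varphi)=\sum_j\lambda_j(\varphi),
$$

where $b$ ranges over Pauli bases of all qubits other than $j$.

### B. Protocol scheme and performance

**Protocol 1 (Two-round localization).**

*Pre-computation.* From the description of $\psi$, choose a qubit $j$ and an integer $0\le k<j$. For each $v\in\{0,1\}^k$, choose a Pauli basis $b(v)$ of the qubits $\{k+1,\dots,n\}\setminus\{j\}$.

*Experiment.*

1. Measure qubits $1,\dots,k$ in the computational basis, obtaining $v$.
2. Measure the remaining qubits other than $j$ in the basis $b(v)$.

*Output.* Qubit $j$ and the measurement record.

The largest average magic that this protocol leaves on qubit $j$ is

$$
\mathrm{LM}^{(2)}_j(\psi)=\max_{0\le k<j}\ \sum_{v\in\{0,1\}^k}\lambda_j(\langle v|\psi\rangle).\tag{1}
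$$

The witness of Du *et al.* turns localization into certification. We record it for adaptive bases.

**Lemma 1** (after Ref. [1], Lemma 1 and Theorem 1). *Let $|A|\le2$, suppose that measuring $\mathcal B$ takes free states to free states, and let $g=\mathrm{LQ}_{\mathcal B}(\psi)>0$. With error probability at most $\delta$, $O(g^{-2}\log\delta^{-1})$ copies suffice to reject any free state and to accept any state within trace distance $g/6$ of $\psi$.*

*Proof.* Let $O=\sum_{x:p_x>0}[\psi_x-\mathrm{Fid}(\psi_x)I]\otimes|x\rangle\langle x|$. Then $\|O\|\le1$, $\operatorname{tr}(O\psi)=g$, and $\operatorname{tr}(O\rho)\le0$ for free $\rho$. Measuring $\mathcal B$, together with a random Pauli basis on $A$, gives a bounded unbiased estimator of $\operatorname{tr}(O\rho)$. Compare its empirical mean with $g/3$ and apply Hoeffding's inequality. ∎

### C. Remarks on computational efficiency

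Our guarantees concern copies and measurements. For a general target, finding the bases $b(v)$ and the states $\psi_x$ may take exponential classical time.

## IV. Localizing quantum magic

**Theorem 1 (All pure-state magic is localizable).** *There is a universal constant $C$ such that every $n$-qubit pure state satisfies*

$$
\max_j\mathrm{LM}^{(2)}_j(\psi)\ \le\ D(\psi)\ \le\ Cn^3\sum_{j=1}^n\mathrm{LM}^{(2)}_j(\psi).
$$

*In particular, Protocol 1 can leave average magic at least $D(\psi)/(Cn^4)$ on a single qubit.*

*Proof sketch.* We first prove the statement for at most four qubits. Hence, when $\Lambda$ is small, the amplitudes on most small subcubes of any Pauli basis are close to those of a stabilizer vector.

Suppose that in some basis two thirds of the amplitudes exceed a threshold set by $\Lambda$. A counting argument finds a point whose neighbors all have large amplitude, and the amplitudes near this point define a global stabilizer vector. We propagate agreement with this vector along random paths, first within the basis and then between bases. This yields the flat component.

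Finally, we compare the flat components of $\langle v|\psi\rangle$ for successive prefixes $v$. The differences telescope to a bound on $D(\psi)$. The full proof is in Appendix A. ∎

Some polynomial loss is necessary. Consider $(\sqrt{1-1/n}\,|0\rangle+\sqrt{1/n}\,|1\rangle)^{\otimes n}$. No measurement of the other qubits leaves more than $1/n$ magic on a qubit. Its fidelity with $|0^n\rangle$ tends to $1/e$, whereas that of a stabilizer state is zero or a power of $1/2$. Hence $D=\Omega(1)$, and the optimal loss lies between $n$ and $n^4$.

Pauli measurements preserve mixtures of stabilizer states, so Lemma 1 applies.

**Corollary 1 (Certifying the magic of any pure state).** *Let $D=D(\psi)>0$. Two rounds of single-qubit Pauli measurements on each of $O(n^8D^{-2}\log\delta^{-1})$ copies distinguish $\psi$ from all mixtures of stabilizer states, with error at most $\delta$. The test tolerates trace distance $\Omega(D/n^4)$ from $\psi$.*

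The fidelity test of Ref. [11] uses fewer copies, but needs $n$ rounds and arbitrary measurement axes. Corollary 1 uses only free operations. It also covers states whose fidelity cannot be certified efficiently by single-qubit Pauli measurements at all (Sec. VI).

The localized magic can also be used for computation. Let $|H\rangle$ be the Hadamard magic state [12].

**Corollary 2 (Distillation from any pure state).** *For every pure state with $D(\psi)>0$, a stabilizer protocol produces a qubit of fidelity at least $0.99$ with $|H\rangle$ from $O(n^4/D(\psi))$ copies in expectation. All but one qubit of each copy is consumed by single-qubit Pauli measurements.*

This makes Reichardt's universality theorem [4] quantitative and local. The proof is in Appendix B.

## V. Localizing quantum entanglement

For a pure state and a bipartition $L\mid R$, the tangle is $\tau_{L|R}(\psi)=2(1-\operatorname{tr}\psi_R^2)$. For two qubits it is the squared concurrence. Let $\tau^{\rm loc}_{ij}(\psi)$ be the largest average tangle left on qubits $i,j$ by adaptive single-qubit projective measurements of all the others.

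**Theorem 2 (Dual monogamy under local measurements).** *Every pure state and every bipartition satisfy*

$$
\tau_{L|R}(\psi)\le\sum_{i\in L,\ j\in R}\tau^{\rm loc}_{ij}(\psi).
$$

*For all sizes $n_L=|L|$ and $n_R=|R|$, the infimum of $\max_{i\in L,j\in R}\tau^{\rm loc}_{ij}/\tau_{L|R}$ over states entangled across the cut is exactly $1/(n_Ln_R)$.*

The proof is in Appendix C. The closest earlier result [9] takes $n_L=1$ and permits collective measurements. It uses the square of the mean concurrence, whereas we use the mean of its square, so neither inequality formally contains the other.

A two-qubit pure state has $1-\mathrm{Fid}\ge\tau/4$. Hence some pair has localizable entanglement at least $\tau_{L|R}/n^2$ in the measure of Ref. [1]. If the tangle is at least $\tau_0$ across every cut, the pairs reaching $\tau_0/n^2$ therefore form a connected graph. With feed-forward, the pairwise test of full inseparability in Ref. [1] thus applies to every such state.

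## VI. Limits of localization

Without feed-forward, both theorems fail exponentially.

**Theorem 3 (Resources hidden from non-adaptive measurements).** *There is $c>0$ such that, for all large $n$, some pure state $\psi$ and some mixture $\sigma$ of product stabilizer states satisfy:*

1. *$D(\psi)\ge1-e^{-cn}$, and $\tau_{L|R}(\psi)\ge1/2$ for every cut.*
2. *For every $B$ with $|B|\ge n/2$ and every tensor product of single-qubit bases on $B$,*
$$\sum_x\big\|\langle x|(\psi-\sigma)|x\rangle\big\|_1\le e^{-cn}.$$

The construction adapts the hard state of Ref. [11] to Pauli eigenstates (Appendix D). The witness in Lemma 1 is nonpositive on $\sigma$. Hence the fixed-basis and random-basis localizable magic and entanglement of $\psi$ are at most $e^{-cn}$. Non-adaptive local certification of its magic needs $e^{\Omega(n)}$ copies, so the two rounds in Theorem 1 and Corollary 1 are the minimum possible.

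The available measurement axes also matter, even with unlimited adaptivity.

*Entanglement needs non-Pauli axes.* Let $|f\rangle$ and $|f^\perp\rangle$ have Bloch vectors $\pm(1,1,1)/\sqrt3$, and consider $|f\rangle^{\otimes n}+|f^\perp\rangle^{\otimes n}$. Each Pauli measurement multiplies the trace norm of the cross term, summed over outcomes, by $\sqrt{2/3}$. The statistics are therefore exponentially close to those of a separable state of fidelity $1/2$.

*Magic needs all three Pauli axes.* The state proportional to $|0\rangle^{\otimes n}+|+\rangle^{\otimes n}$ has $\langle Z_1\rangle\to1/2$, so $D=\Omega(1)$. Each $X$ or $Z$ measurement multiplies the same cross-term norm by $1/\sqrt2$. These two axes therefore localize exponentially little magic on a qubit.

Finally, Theorem 1 needs purity. Some two-qubit mixed states outside the stabilizer polytope yield only free qubits under every stabilizer reduction [13].

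## VII. Discussion and outlook

Localizability of magic and entanglement holds for all pure states once feed-forward is allowed. What distinguishes the generic states of Ref. [1] is that they have a constant gap and need no feed-forward.

We have not determined the optimal loss for magic. Our factor $n^4$ comes from a sum over triples of qubits and a sum over prefix lengths. We conjecture that $D(\psi)\le C\sum_j\mathrm{LM}^{(2)}_j(\psi)$, which would be an Efron–Stein inequality for magic and would match the product-state example. It is also open whether good second-round bases can be found efficiently from amplitude queries, and whether a constant number of rounds suffices for entanglement.

## Appendix A: Proof of Theorem 1

The first inequality follows because Pauli projections of a stabilizer vector $s$ are stabilizer vectors. For any basis used by Protocol 1, this gives $\sum_xD(\langle x|\psi\rangle)\le\|\psi-s\|^2$.

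For the second inequality we use three elementary properties:

- $D$ is Clifford invariant, and $D(c\varphi)=|c|^2D(\varphi)$.
- $\sqrt D$ and $\sqrt{\lambda_j}$ are 1-Lipschitz, being a distance to a set and a maximum of such distances.
- If $\varphi=|0\rangle\varphi_0+|1\rangle\varphi_1$, then $\Lambda(\varphi_r)\le\Lambda(\varphi)$ for $r=0,1$.

### 1. Flat bases

For each Pauli operator, fix a Clifford gate taking the computational basis to its eigenbasis. This labels the vectors, or *points*, of an $m$-qubit Pauli basis by $z\in\mathbb F_2^m$. We use rescaled amplitudes

$$\varphi(z)=2^{m/2}\langle z|\varphi\rangle,\qquad \mathbb E_z|\varphi(z)|^2=\|\varphi\|^2 .$$

A Pauli basis is *flat* for a stabilizer vector $s$ if $|s(z)|=\|s\|$ at every point. Every basis is flat for $0$.

**Fact S1** ([14]). *In a Pauli basis, a nonzero stabilizer vector is supported on an affine subspace, and the ratios of its nonzero amplitudes lie in $\{\pm1,\pm i\}$. For any point $x$, the stabilizer vectors of full support are exactly those of the form*

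$$
s(x+u)=c\prod_j\zeta_j^{u_j}\prod_{j<k}\gamma_{jk}^{u_ju_k},\qquad c\ne0,\quad\zeta_j\in\{\pm1,\pm i\},\quad\gamma_{jk}=\pm1.\tag{A1}
$$

In particular, two unequal amplitudes differ by at least the common modulus of the nonzero ones. Also, a stabilizer vector that equals a nonzero constant on a Hamming ball of radius two is constant everywhere.

**Lemma S1.** *Let $s,s'$ be stabilizer vectors.*

*(a) Some Pauli basis is flat for both.*

*(b) Let $b\ne b'$ be flat for $s\ne0$. On one or two of the qubits where they differ, we can replace the axes of $b$ by those of $b'$ and obtain a flat basis.*

*(c) If $b$ is flat for both, and $|s(z)-s'(z)|\le\epsilon$ at more than $3/4$ of its points, then $\|s-s'\|\le3\epsilon$.*

*(d) Let $s=|0\rangle s_0+|1\rangle s_1$, and let $b$ be flat for a nonzero $s_r$. Then $b$ is flat for $s_{1-r}$, and $(X,b)$ or $(Y,b)$ is flat for $s$.*

*Proof.* (a) On a given qubit of a stabilizer state, at most one of $X,Y,Z$ has a deterministic outcome, and the others are uniformly random. Some axis is therefore uniformly random for both states. After measuring it, the two stabilizer groups depend on the outcome only through signs. Continue qubit by qubit.

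(b) Apply single-qubit Cliffords so that $b$ is the $Z$ basis and $b'$ uses $X$ on the set $J$ where they differ. By Eq. (A1), the stabilizers of $s$ are $X^uZ^{\Gamma u}$ up to phases, for a symmetric binary matrix $\Gamma$.

A Pauli basis is flat exactly when no nontrivial stabilizer is diagonal in it. Thus the basis with $X$ on $I$ and $Z$ elsewhere is flat exactly when the principal submatrix $\Gamma_{II}$ is invertible over $\mathbb F_2$. Since $\Gamma_{JJ}$ is invertible, it has either a nonzero diagonal entry or a principal block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

(c) The claim is immediate if the vectors are linearly dependent. Otherwise $s'(z)/s(z)$ is a nonconstant function of the form (A1). If some $\gamma_{jk}=-1$, it is nonconstant on every square in directions $j,k$. If not, it is nonconstant on every edge in some direction.

A set of density above $3/4$ contains a whole such square or edge. Comparing two of its points with different quotients gives $\sqrt2\,\|s'\|\le2\epsilon$. By symmetry, $\sqrt2\,\|s\|\le2\epsilon$.

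(d) In the basis $(Z,b)$, the support of $s$ contains a hyperplane. If it equals that hyperplane, then $s=|r\rangle s_r$, and $X$ works. Otherwise the support is full, and $s_1(z)/s_0(z)\in\{\pm\zeta\}$ for a fixed fourth root of unity $\zeta$. Choose $Y$ if $\zeta$ is real and $X$ otherwise. ∎

### 2. A bounded number of qubits

The next lemma is a local, quantitative form of the two-branch step in Ref. [4].

**Lemma S2.** *If $s_0,s_1$ are stabilizer vectors and $\Phi=|0\rangle s_0+|1\rangle s_1$, then $D(\Phi)\le100\,\lambda_1(\Phi)$.*

*Proof.* We may assume that both are nonzero. Write them in a common flat basis as in Eq. (A1), with parameters $(c,\zeta,\gamma)$ and $(c',\zeta',\gamma')$. Measuring this basis gives

$$\lambda_1(\Phi)\ge D(c|0\rangle+c'|1\rangle).\tag{A2}$$

Suppose that $\gamma=\gamma'$ and $\zeta'_j=\pm\zeta_j$ for all $j$. Controlled Pauli gates then map $\Phi$ to $(c|0\rangle+c'|1\rangle)\otimes s_0/c$, and Eq. (A2) proves the claim.

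Otherwise we use $D(\Phi)\le\mu^2$, where $\mu=\min(|c|,|c'|)$. If some $\zeta'_j=\pm i\zeta_j$, let $J=\{j\}$. If not, let $J=\{j,k\}$ with $\gamma_{jk}\ne\gamma'_{jk}$, and assume by symmetry that $\gamma_{jk}=1$.

Measure the qubits of $s_0,s_1$ outside $J$ in the common flat basis. Each outcome leaves $s_0$ proportional to a vector of one fixed Pauli basis on $J$, because outcomes change the effective $\zeta_j$ only by signs. The normalized overlap of this vector with the one left by $s_1$ has modulus $\omega=2^{-|J|/2}$. Measuring $J$ in that basis therefore gives

$$\lambda_1(\Phi)\ge\min_\alpha D(c|0\rangle+e^{i\alpha}\omega c'|1\rangle).\tag{A3}$$

For one qubit, $D(u|0\rangle+v|1\rangle)\ge\min\{|u|^2,|v|^2,(|u|-|v|)^2/2\}$. One of $\big||c|-|c'|\big|$ and $\big||c|-\omega|c'|\big|$ is at least $(1-\omega)|c'|/2\ge\mu/7$. Hence Eq. (A2) or Eq. (A3) gives $\lambda_1(\Phi)\ge\mu^2/98$. ∎

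For a set $T$ of qubits and a point $z$, define

$$\varphi_{T,z}=2^{m/2}\langle z_{T^c}|\varphi\rangle,\qquad d_T(z)=\sqrt{D(\varphi_{T,z})}.$$

The entries of $\varphi_{T,z}$ are the rescaled amplitudes on the subcube through $z$ with free coordinates $T$. The vector itself does not depend on the basis chosen on $T$.

**Lemma S3.** *There is a universal $C_0$ such that, for $1\le|T|\le4$ and $z$ uniform in any Pauli basis,*

$$\mathbb E_z\,d_T(z)^2\le C_0\sum_{j\in T}\lambda_j(\varphi).$$

*Proof.* We first show that $D\le c_\ell\Lambda$ on $\ell$ qubits, for increasing constants $c_\ell$ with $c_1=1$. Given $\varphi=|0\rangle\varphi_0+|1\rangle\varphi_1$, replace each $\varphi_r$ by a nearest stabilizer vector to obtain $\Phi$. By induction, $\|\varphi-\Phi\|^2\le2c_{\ell-1}\Lambda(\varphi)$. Lemma S2 and the Lipschitz properties give

$$\sqrt{D(\varphi)}\le11\|\varphi-\Phi\|+10\sqrt{\lambda_1(\varphi)},$$

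which completes the induction.

For general $m$, let $y$ range over the outcomes on $T^c$. Then

$$\mathbb E_z\,d_T(z)^2=2^{|T|}\sum_yD(\langle y|\varphi\rangle)\le16c_4\sum_{j\in T}\sum_y\lambda_j(\langle y|\varphi\rangle).$$

Bound the maximum defining each $\lambda_j$ by a sum over the at most 27 Pauli bases on $T\setminus\{j\}$. This proves the lemma with $C_0=432c_4$. ∎

### 3. The flat component

Fix $n$ and set $K=\sqrt{9000C_0}$. For a vector $\varphi$ on $m\le n$ qubits, define

$$\epsilon=K\sqrt{n\Lambda(\varphi)},\qquad\eta=Kn\sqrt{\Lambda(\varphi)},\qquad\theta=100\eta.$$

Note that $\epsilon\le\eta$. Call $\varphi$ *spread* if, in some Pauli basis, $|\varphi(z)|>\theta$ at no fewer than $2/3$ of the points.

**Proposition S1.** *If $\varphi$ is spread, there is a nonzero stabilizer vector $s$ such that, in every Pauli basis flat for $s$, at least $99\%$ of the points satisfy $|\varphi(z)-s(z)|\le\epsilon$.*

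The proof resembles local testing of quadratic polynomials [15] and uses canonical paths [16].

*Proof.* For $m=0$ take $s=\varphi$. If $\Lambda=0$, every exceptional event bounded below by Markov's inequality has probability zero, and the argument is otherwise unchanged.

*Step 1: finding base points.* Let $b$ be a basis in which $U=\{z:|\varphi(z)|>\theta\}$ has density at least $2/3$. Call $x$ *tame* if $d_T(x)\le\eta$ whenever $1\le|T|\le2$. By Lemma S3, the fraction of points that are not tame is at most $C_0n\Lambda/\eta^2\le1/9000$.

Let $x\in U$ be tame. The two amplitudes of a one-qubit stabilizer vector have equal modulus unless one vanishes. Each neighbor $x+e_j$ is therefore either *small*, with amplitude of modulus at most $\eta$, or *large*, with modulus above $98\eta$. If $x$ has a small neighbor, let $j(x)$ be the least index of one.

The map $x\mapsto x+e_{j(x)}$ takes these points into $U^c$, and we claim that it is injective. Suppose that $x+e_j=x'+e_k$ with $j=j(x)<k=j(x')$. In the square through $x'$ in directions $j,k$, the three points $x'$, $x'+e_j$ and $x$ are large, while $x'+e_k$ is small. Since $x'$ is tame, a stabilizer vector approximates this square within $\eta$. It has three nonzero entries, hence four, all of modulus above $97\eta$. This contradicts the smallness of $x'+e_k$.

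Call $x$ a *base point* if it is tame, lies in $U$, and has no small neighbor. By injectivity, base points have density at least $2/3-1/3-1/9000>1/4$.

Given a unit stabilizer vector $a$ and a basis flat for it, put $h(z)=\varphi(z)/a(z)$. Say that $z$ is *locked* to $a$ if $|h(z')-h(z)|\le2\eta$ for every point $z'$ of that basis within Hamming distance two of $z$.

At a base point $x$, the stabilizer vectors approximating the incident edges and squares have full support. Their parameter $\zeta_j$ in Eq. (A1) is the unique fourth root of unity with $|\varphi(x+e_j)-\zeta_j\varphi(x)|\le2\eta$. It is thus the same for all of them. Take these $\zeta_j$, take $\gamma_{jk}$ from the squares, and set $c=1$. Equation (A1) then defines a unit stabilizer vector $a_x$ to which $x$ is locked.

*Step 2: moving a locked point.* Let $b_1,b_2$ be flat for a unit stabilizer vector $a$, and let them agree outside a set $J$ of one or two qubits. Let $z\in b_1$ and $z'\in b_2$ agree outside $J$. Assume that $z$ is locked to $a$, that $|h(z)|>50\eta$, and that

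$$d_T(z)\le\eta\quad\text{for all }T\supseteq J\text{ with }|T\setminus J|\le2.\tag{A4}$$

We claim that $z'$ is locked to $a$ and that

$$|h(z')-h(z)|\le2d_J(z).\tag{A5}$$

Fix such a $T$, and let $\sigma$ be a stabilizer vector nearest to $\varphi_{T,z}$. In the basis $b_1$, entrywise division by $a_{T,z}$ is a diagonal Clifford operation, by Eq. (A1). So $\sigma/a_{T,z}$ is a stabilizer vector. Its entry at $z$ has modulus above $49\eta$, and its entries within distance two of $z$ differ from that entry by at most $4\eta$. By Fact S1 these entries are equal, and the vector is constant.

Thus $\sigma=\kappa\,a_{T,z}$ for a scalar $\kappa$. This identity does not depend on the basis on $T$, and $a_{T,z}$ has unimodular entries in both bases. Therefore $|h-\kappa|\le d_T(z)$ at every point of either basis that agrees with $z$ outside $T$. Taking $T=J$ proves Eq. (A5). Letting $T$ vary proves that $z'$ is locked.

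*Step 3: random paths.* A *route* is a sequence of Pauli bases $b_0,\dots,b_\ell$ together with disjoint sets $J_1,\dots,J_\ell$ of size one or two, such that $b_{t-1}$ and $b_t$ agree outside $J_t$. Its walk starts at a uniform point $z_0\in b_0$. To obtain $z_t\in b_t$, it redraws the coordinates in $J_t$ uniformly. Each $z_t$ is then uniform in $b_t$.

Call the walk *smooth* if Eq. (A4) holds for $(z_{t-1},J_t)$ at every step and $\sum_td_{J_t}(z_{t-1})\le\epsilon/4$.

Over the whole route, a given qubit lies in at most $2n^2$ of the sets appearing in Eq. (A4). Indeed, it lies in at most $n^2$ at its own step and in at most $n$ at each other step. Also, Cauchy–Schwarz and Lemma S3 give $\mathbb E(\sum_td_{J_t})^2\le C_0n\Lambda$. Hence, for any fixed route,

$$
\Pr[\text{not smooth}]\le\frac{2C_0n^2\Lambda}{\eta^2}+\frac{16C_0n\Lambda}{\epsilon^2}=\frac1{500}.\tag{A6}
$$

First use the route with every basis equal to $b$ and $J_t=\{t\}$ for $t=1,\dots,m$. Its endpoint is uniform and independent of its start. Since base points have density above $1/4$, there is a base point $x$ such that the walk started at $x$ fails to be smooth with probability at most $4/500$. Fix this $x$, and set $a=a_x$ and $s=\varphi(x)a$.

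Now let $b'$ be any basis flat for $s$. Lemma S1(b) gives a route from $b$ to $b'$ through flat bases. Start its walk at the endpoint of the first walk. That endpoint is uniform, so Eq. (A6) applies, and both walks are smooth with probability at least $0.99$.

On this event, Step 2 applies at every move by induction. Indeed, Eq. (A5) keeps $h$ within $\epsilon\le\eta$ of $\varphi(x)$, so $|h|>99\eta$ throughout. The final point $z$ is uniform in $b'$, and on this event it satisfies $|\varphi(z)-s(z)|=|h(z)-\varphi(x)|\le\epsilon$. ∎

If $\varphi$ is spread, let its *flat component* $S(\varphi)$ be a vector supplied by Proposition S1. Otherwise let $S(\varphi)=0$. On zero qubits, $S(\varphi)=\varphi$.

### 4. Removing one qubit

**Lemma S4.** *Let $\varphi=|0\rangle\varphi_0+|1\rangle\varphi_1$ have parameters $\epsilon,\theta$. Write $s=S(\varphi)=|0\rangle s_0+|1\rangle s_1$ and $t_r=S(\varphi_r)$. If $s$ and $t_r$ are both nonzero, then $\|t_r-s_r\|\le6\epsilon$. In all other cases, $\|t_r-s_r\|\le3\theta$.*

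*Proof.* The parameters of $\varphi_r$ are at most those of $\varphi$. For a point $z$ of a basis on the last $m-1$ qubits, let $w_z=\varphi_0(z)|0\rangle+\varphi_1(z)|1\rangle$. For a Pauli eigenvector $p$ of the first qubit,

$$\varphi(p,z)=\sqrt2\,\langle p|w_z\rangle.\tag{A7}$$

Suppose that $s\ne0$. By Lemma S1(a) and (d), some basis $b$ is flat for $t_r$, $s_0$ and $s_1$, and extends to a basis $(P,b)$ flat for $s$. For at least $98\%$ of $z\in b$, the bound of Proposition S1 holds at both outcomes of $P$. Applying Eq. (A7) to $\varphi-s$ then gives

$$|\varphi_r(z)-s_r(z)|\le\epsilon.$$

If $t_r\ne0$, it follows that $|t_r(z)-s_r(z)|\le2\epsilon$ at $97\%$ or more of the points, and Lemma S1(c) gives the bound $6\epsilon$. If $t_r=0$, then $\varphi_r$ is not spread, which forces $\|s_r\|\le\theta+\epsilon$.

Suppose instead that $s=0$ and $t_r\ne0$. In a basis $b$ flat for $t_r$, at least $99\%$ of the points have $\|w_z\|\ge\|t_r\|-\epsilon$. At most one coordinate of a Bloch vector exceeds $1/\sqrt2$ in modulus. So at least five of the six Pauli eigenvectors satisfy $\sqrt2\,|\langle p|w_z\rangle|\ge\|w_z\|/2$.

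For some $P$, a fraction at least $0.99\cdot5/6>2/3$ of the points of $(P,b)$ therefore satisfy $|\varphi(p,z)|\ge(\|t_r\|-\epsilon)/2$. Since $\varphi$ is not spread, $\|t_r\|\le2\theta+\epsilon$. ∎

### 5. Summing over prefixes

Let $M=\sum_j\mathrm{LM}^{(2)}_j(\psi)$ and $\psi^v=\langle v|\psi\rangle$. By Eq. (1), $\sum_{v\in\{0,1\}^k}\Lambda(\psi^v)\le M$ for every $k$. Define

$$\Psi_k=\sum_{v\in\{0,1\}^k}|v\rangle\otimes S(\psi^v).$$

Then $\Psi_n=\psi$, and $\Psi_0$ is a stabilizer vector. Write

$$
\Psi_k-\Psi_{k-1}=\sum_{v\in\{0,1\}^{k-1}}\sum_{r=0,1}|vr\rangle\otimes\big[S(\psi^{vr})-\langle r|S(\psi^v)\rangle\big]=E_k+G_k.
$$

Here $E_k$ contains the terms in which both flat components are nonzero, and $G_k$ contains the rest. The terms are orthogonal, so Lemma S4 gives

$$\|E_k\|^2=O(nM),\qquad\|G_k\|^2=O(n^2M).$$

Fix $x\in\{0,1\}^n$, and consider the prefixes of $x$ whose flat component is zero. If there are none, no $G_k$ contributes at $x$. Otherwise let $k_-$ and $k_+$ be their least and greatest lengths. Since $\langle x|\Psi_{k_\pm}\rangle=0$,

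$$\langle x|\psi-\Psi_0\rangle=\langle x|\Psi_n-\Psi_{k_+}\rangle+\langle x|\Psi_{k_-}-\Psi_0\rangle.$$

When these two differences are telescoped, the only $G$ terms that can contribute are $G_{k_++1}$ and $G_{k_-}$. In either case,

$$|\langle x|\psi-\Psi_0\rangle|\le\sum_k|\langle x|E_k\rangle|+2\Big(\sum_k|\langle x|G_k\rangle|^2\Big)^{1/2}.$$

Taking the Euclidean norm over $x$ gives

$$\sqrt{D(\psi)}\le\|\psi-\Psi_0\|\le\sum_k\|E_k\|+2\Big(\sum_k\|G_k\|^2\Big)^{1/2}=O\big(\sqrt{n^3M}\big).$$

This proves Theorem 1. ∎

## Appendix B: Proof of Corollary 2

Protocol 1 turns each copy into a known pure qubit $\phi$ with $\mathbb E\,D(\phi)=g\ge D(\psi)/(Cn^4)$. Apply a Clifford gate taking its nearest stabilizer state to $|+\rangle$. Then $\phi\propto|0\rangle+e^w|1\rangle$ with $|\operatorname{Im}w|\le\pi/4$ and $|\sinh\operatorname{Re}w|\le1$. In particular, $|w|\le1.2$ and $D(\phi)=O(|w|^2)$.

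We combine weak qubits by parity checks, an operation also used in Ref. [13]. Keep a register proportional to $|0\rangle+e^W|1\rangle$, starting from $W=0$. If an incoming qubit has $|w|\ge1/4$, stop and output it. Otherwise apply a CNOT from the register to that qubit and measure the latter in $Z$.

This replaces $W$ by $W\pm w$, with probabilities satisfying $p_+-p_-=\tanh(\operatorname{Re}W)\tanh(\operatorname{Re}w)$. Therefore

$$\mathbb E|W\pm w|^2\ge|W|^2+(1-2|W|^2)|w|^2.$$

Stop and output the register once $|W|\ge1/4$.

Let $V=|W|^2$ while the process runs, and $V=1$ once it stops. Each copy raises $V$ by at least $\mathbb E|w|^2/2=\Omega(g)$ in conditional expectation. Since $V\le1$, the expected number of copies is $O(1/g)$. The output is a known state in the compact set $\mathcal K$ parametrized by $1/4\le|w|\le1.2$, which contains no stabilizer state.

Every pure non-stabilizer qubit can be distilled to $|H\rangle$ by stabilizer operations [4]. Each state in $\mathcal K$ thus has a finite protocol with positive success probability and output fidelity above $0.99$. By continuity, the same protocol works, with success probability bounded below, whenever all inputs lie in a small neighborhood of that state. Finitely many such neighborhoods cover $\mathcal K$.

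By the pigeonhole principle, a bounded number of outputs supplies one attempt with success probability $\Omega(1)$. The total expected cost is $O(1/g)$. ∎

## Appendix C: Proof of Theorem 2

**Lemma S5.** *Let $\psi$ be pure on $L\cup R$. For each $i\in L$ there is an adaptive single-qubit measurement of $L\setminus\{i\}$ such that the resulting average tangles satisfy $\sum_{i\in L}\mathbb E\,\tau_{i|R}\ge\tau_{L|R}(\psi)$.*

*Proof.* Number the qubits of $L$ as $1,\dots,n_L$. Consider measuring them in order, each along an axis perpendicular to its current Bloch vector, so that both outcomes are equally likely. Let $\rho_i$ be the conditional state of $R$ after $i$ steps. Then $\rho_i=\rho_{i-1}\pm Q_i$ with a uniform sign, where $Q_i$ depends on the earlier outcomes. The final state is pure, so

$$\tau_{L|R}(\psi)=2\sum_i\mathbb E\|Q_i\|_2^2,\tag{C1}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

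To keep qubit $i$, follow this procedure through qubit $i-1$. In the basis that would be used next, the state is $(|0\rangle|u\rangle+|1\rangle|v\rangle)/\sqrt2$ for unit vectors $u,v$. Measure each later qubit of $L$ along an axis perpendicular to its current Bloch vectors in both branches, as in Ref. [11].

The outcome string $y$ is uniform in each branch, and it leaves $(|0\rangle|u_y\rangle+|1\rangle|v_y\rangle)/\sqrt2$ with unit vectors $u_y,v_y$. The tangle of this state is

$$1-|\langle u_y|v_y\rangle|^2=2\|Q_{i,y}\|_2^2,\qquad Q_{i,y}=\tfrac12\big(|u_y\rangle\langle u_y|-|v_y\rangle\langle v_y|\big).$$

Since $\mathbb E_yQ_{i,y}=Q_i$, convexity bounds the average tangle below by $2\|Q_i\|_2^2$. Now use Eq. (C1). ∎

Apply Lemma S5 again to each resulting state on $\{i\}\cup R$, this time measuring qubits of $R$. This proves the inequality in Theorem 2, and hence the lower bound on the infimum.

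For the upper bound, let $|W\rangle$ be the normalized uniform superposition of strings of weight one. Fix $n_L,n_R$, and let $t\to0$ in

$$|\psi\rangle\propto|0\cdots0\rangle_L|0\cdots0\rangle_R+t\,|W\rangle_L|W\rangle_R .$$

Then $\tau_{L|R}=(4+o(1))t^2$.

Fix $i\in L$, $j\in R$ and any adaptive local measurement of the other qubits. For an outcome $x=x_L\otimes x_R$, put $\alpha=\langle x_L|0\cdots0\rangle$, $\alpha'=\langle x_R|0\cdots0\rangle$ and $q_x=|\alpha\alpha'|$. Then $\sum_xq_x^2=1$. Up to the overall normalization $1+o(1)$, the vector left on $i,j$ is

$$\chi_x=\alpha\alpha'|00\rangle+t\Big(\beta|0\rangle+\frac{\alpha}{\sqrt{n_L}}|1\rangle\Big)\Big(\beta'|0\rangle+\frac{\alpha'}{\sqrt{n_R}}|1\rangle\Big)$$

for some $\beta,\beta'$. Viewed as a $2\times2$ matrix, it has $|\det\chi_x|=tq_x^2/\sqrt{n_Ln_R}$. Its contribution to the average tangle is $4|\det\chi_x|^2/\|\chi_x\|^2$.

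If $q_x\ge t^{2/3}$, then $\|\chi_x\|\ge(1-t^{1/3})q_x$, and the contribution is at most $(4+o(1))t^2q_x^2/(n_Ln_R)$. Otherwise it is at most $2|\det\chi_x|\le2t^{7/3}$. Summing over the $2^{n-2}$ outcomes gives $\tau^{\rm loc}_{ij}\le(4+o(1))t^2/(n_Ln_R)$. ∎

## Appendix D: Proof of Theorem 3

We follow the random-code construction and cross-term estimate of Ref. [11]. Let $N=\lceil e^{n/1000}\rceil$, and let $s_1,\dots,s_N$ be independent, uniformly random products of Pauli eigenstates. Define

$$w=N^{-1/2}\sum_t|s_t\rangle,\qquad|\psi\rangle=w/\|w\|,\qquad\sigma=\frac1N\sum_t|s_t\rangle\langle s_t|.$$

*Indistinguishability.* Fix $B$ with $|B|\ge n/2$ and $b\in\{X,Y,Z\}^B$. Call a pair $\{t,t'\}$ *confusable* if $s_t$ and $s_{t'}$ carry opposite eigenstates of $b_i$ on fewer than $n/72$ qubits $i\in B$. Each qubit has this property with probability $1/18$. By a Chernoff bound, a pair is confusable with probability at most $e^{-n/288}$.

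The probability that some $(B,b)$ has 1000 disjoint confusable pairs is at most $4^n(N^2e^{-n/288})^{1000}=o(1)$. Thus, with high probability, for every $(B,b)$ some set of at most 2000 indices meets all confusable pairs.

Given any product basis on $B$, let $b_i$ be the Pauli axis closest to the measurement axis on qubit $i$. Opposite eigenstates $p,p'$ of $b_i$ satisfy $\sum_{x_i}|\langle x_i|p\rangle\langle p'|x_i\rangle|\le\sqrt{2/3}$. For any other pair of states, this sum is at most one. A pair that is not confusable therefore has

$$\sum_x\big\|\langle x|s_t\rangle\langle s_{t'}|x\rangle\big\|_1\le(2/3)^{n/144}.$$

Deleting the exceptional indices changes $w$ by at most $2000/\sqrt N$ in norm, and $\sigma$ by at most $2000/N$ in trace norm. The remaining cross terms contribute at most $N(2/3)^{n/144}=e^{-\Omega(n)}$. Taking the trace also shows that $\|w\|=1\pm e^{-\Omega(n)}$. This proves item 2.

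*Magic.* For a fixed unit vector $a$, the variables $|\langle a|s_t\rangle|$ are independent, lie in $[0,1]$, and have mean at most $2^{-n/2}$. Hence $\mathbb E\exp(\sum_t|\langle a|s_t\rangle|)\le e$ for large $n$. There are fewer than $2^{n^2}$ stabilizer states. By Markov's inequality and a union bound, with high probability all of them satisfy $|\langle a|w\rangle|\le n^2/\sqrt N$.

*Entanglement.* By Hoeffding's inequality, with high probability every single-qubit marginal satisfies $\|\sigma_i\|\le2/3$. Consider a cut with $|L|\le n/2$, and let $i\in L$. Since $\sigma$ is a mixture of product states, $\sigma_L\le\sigma_i\otimes I$. Item 2 with $B=R$ gives $\|\psi_L-\sigma_L\|_1=o(1)$. Therefore $\operatorname{tr}\psi_L^2\le2/3+o(1)$, and $\tau_{L|R}\ge1/2$ for large $n$. ∎
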